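\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist{nosep}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Qm}{Q_{\mathrm{m}}}
\newcommand{\Qc}{Q_{\mathrm{c}}}
\newcommand{\Din}{D_{\mathrm{in}}}
\newcommand{\Dout}{D_{\mathrm{out}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\trace}{trace}
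\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Reaching Structural Balance is Undecidable\\ in Large Pure-Influence Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pure-influence model $\dot X=X^2-\diag(X^2)$ describes how friendships and enmities evolve among individuals who have no self-appraisals. Its authors analyzed symmetric appraisals and left open its convergence properties under arbitrary initial conditions. In this paper, we show that these properties admit no algorithmic description in large networks. For every sufficiently large fixed $n$, it is undecidable whether the solution starting from a given $n\times n$ integer matrix ever reaches structural balance, and whether it has a finite escape time. The time needed to reach balance has no computable bound. When self-appraisals are kept, both questions are decidable. The proof rewrites the model as a Hamiltonian system and encodes an arbitrary counter program in the initial appraisals alone. The initial conditions we construct are asymmetric and highly structured; we make no claim about generic ones.
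\end{abstract}

\section{Introduction}

\subsubsection*{Problem description and motivation}

A complete signed network is structurally balanced when it consists of one friendly faction or of two mutually hostile ones~\cite{Heider,CH}. Dynamic balance theory asks which interpersonal mechanisms produce such a state, and from which initial appraisals. The basic influence mechanism is the model $\dot X=X^2$ associated with Ku{\l}akowski et al.~\cite{KGG}, in which individual $i$ revises her appraisal $x_{ij}$ of $j$ according to what her friends and enemies think of $j$. Its solution is $X(t)=X(0)(I-tX(0))^{-1}$. The outcome can therefore be read off the initial matrix, as was done in~\cite{MKKS} for symmetric appraisals and in~\cite{TVD} for asymmetric ones.

This formula depends on the diagonal entries of $X$, the self-appraisals. Cisneros-Velarde, Friedkin, Proskurnikov and Bullo~\cite{CFPB} argued that these entries are foreign to Heider's theory, and removed them. The result is the \emph{pure-influence model}. Their simulations showed balance emerging even from asymmetric data, after chaotic transients. The first open problem in their conclusion asks, among other things, for the convergence properties of the model under arbitrary initial conditions.

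One would like a criterion, in the spirit of the eigenvector tests of~\cite{MKKS,TVD}, that tells from $X(0)$ whether the network will become balanced. The purpose of this paper is to prove that, for large networks, no computable criterion exists.

\subsubsection*{Further comments on the state of the art}

The analysis in~\cite{CFPB} concerns symmetric matrices and their diagonal conjugates. In the symmetric case it shows that the model is a gradient flow and classifies the equilibria of its projection on the unit sphere. That work also conjectures convergence to balance from generic initial conditions. Discrete-time influence and homophily models are compared in~\cite{Mei}. The recent review~\cite{Review} notes that it is unclear how much of the theory of~\cite{MKKS} survives the removal of self-loops.

Undecidability in dynamical systems has a long history~\cite{Moore}. Polynomial differential equations can simulate Turing machines~\cite{GCB}, and blow-up is undecidable for polynomial and for smooth equations~\cite{GBC,Huynh}. Related results hold for potential wells~\cite{Tao}, replicator dynamics~\cite{AFP} and the stability of homogeneous polynomial systems~\cite{SLL}. In these works the dynamics is designed to compute, through its coefficients, its potential or its payoff matrix. The pure-influence model has no parameter other than $n$, and it treats all individuals alike. We are not aware of an earlier undecidability result for a continuous-time model of structural balance.

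Our proof borrows several known ideas. These are the linearization of Riccati equations~\cite{Reid}, Valiant's representation of polynomials by determinants~\cite{Valiant}, and the storage of counters in variables with piecewise constant speed~\cite{AMP,HKPV}. We also use the realization of a directed graph by a network of equilibria~\cite{AP} and the generation of new vector fields by oscillating inputs~\cite{SL}. The versions we need are proved below.

\subsubsection*{Contributions}

Our main contribution is the following result. For every sufficiently large fixed $n$, the set of $n\times n$ integer matrices from which the pure-influence model reaches balance is as hard as the halting problem. Finite escape is also undecidable, and the time to balance has no computable bound. Thus the removal of self-appraisals turns an explicitly solvable model into one that can carry out any computation.

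Our second contribution is an exact transcription of the model that needs no symmetry assumption. The single time $t$ in the formula $X(0)(I-tX(0))^{-1}$ is replaced by one clock per individual. These clocks form a Hamiltonian system whose potential is the logarithm of a determinant. We show how to prescribe this determinant through the initial appraisals, and we give a condition under which a collision with its zero set produces balance.

The results have two limitations. The size threshold is very large, and we do not estimate it. Moreover, our initial conditions are asymmetric and specially constructed, so they neither prove nor disprove the conjecture of~\cite{CFPB} on generic data.

\subsubsection*{Paper organization}

Section~\ref{sec:prelim} fixes the definitions and Section~\ref{sec:main} states the main result. Section~\ref{sec:ham} derives the Hamiltonian representation. Section~\ref{sec:machine} turns a counter program into a flow that tolerates errors. Sections~\ref{sec:network} and~\ref{sec:analysis} construct the appraisal network and analyze its trajectories. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{sec:proofs} contains supporting proofs.

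\section{Preliminaries}\label{sec:prelim}

\subsection{Structural balance and the pure-influence model}

For a square matrix $A$, let $\diag(A)$ be its diagonal part and $\off(A)=A-\diag(A)$. We write $\ee_k$ for a standard basis vector, $\mathbf 1$ for the vector of ones and $\ii$ for the imaginary unit. Throughout, $n\ge3$.

\begin{definition}[Pure-influence model~\cite{CFPB}]
The \emph{pure-influence model} is the system $\dot x_{ij}=\sum_{k\ne i,j}x_{ik}x_{kj}$, $i\ne j$, on real $n\times n$ matrices with zero diagonal. In matrix form,
\begin{equation}\label{eq:model}
\dot X=X^2-\diag(X^2).
\end{equation}
\end{definition}

\begin{definition}[Structural balance]
A matrix $X$ is \emph{balanced} if there are signs $s_1,\dots,s_n$ with $s_is_jx_{ij}>0$ for all $i\ne j$. A solution \emph{reaches balance} if $X(t)$ is balanced for some $t\ge0$ in its interval of existence. The infimum of such $t$ is its \emph{balancing time}.
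\end{definition}

\begin{lemma}[Elementary properties]\label{lem:elem}
Let $X(t)$ solve~\eqref{eq:model}. Then
\begin{enumerate}
\item $\lambda DX(\lambda t)D^{-1}$ is a solution for every $\lambda>0$ and every invertible diagonal $D$;
\item if $X(t)$ reaches balance, then it has a finite escape time.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement (i) follows by substitution. For (ii), conjugate by $\diag(s_1,\dots,s_n)$ to make all off-diagonal entries positive. They then increase, and the smallest one dominates a positive solution of $\dot y=(n-2)y^2$.
\end{proof}

\subsection{Counter programs}

A \emph{two-counter program} is a finite list of instructions acting on two nonnegative integers. An instruction either increments a counter and jumps, or tests a counter, decrements it if it is positive, and jumps to a place that depends on the test. A jump may lead to \emph{halt}. On \emph{input} $\ell$, the counters start at $(\ell,0)$. A \emph{step} is the execution of one instruction.

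We use Minsky's theorem~\cite[Chapter~14]{Minsky}: there is a two-counter program whose set of halting inputs is $\Sigma_1$-complete. This means that the set is recursively enumerable and that every recursively enumerable set reduces to it by a computable map.

\section{Undecidability of structural balance}\label{sec:main}

\begin{theorem}[The pure-influence model runs counter programs]\label{th:main}
For every two-counter program there are an integer $n_0$ and an algorithm with the following property. Given $n\ge n_0$ and an input $\ell$, the algorithm returns a zero-diagonal integer $n\times n$ matrix $X_\ell$ and a positive integer $\lambda_\ell$ such that, for the solution of~\eqref{eq:model} with $X(0)=X_\ell$,
\begin{enumerate}
\item if the program does not halt on $\ell$, then $X(t)$ exists for all $t\ge0$ and is never balanced;
\item if the program halts on $\ell$ after $k$ steps, then $X(t)$ reaches balance, its balancing time is at least $k/\lambda_\ell$, and it has a finite escape time.
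\end{enumerate}
\end{theorem}

The proof is completed in Section~\ref{sec:analysis}. We first record the consequences.

\begin{corollary}[Undecidability]\label{cor:main}
There is $n_0$ such that, for every fixed $n\ge n_0$ and for zero-diagonal integer $n\times n$ initial conditions of~\eqref{eq:model},
\begin{enumerate}
\item the set of initial conditions that reach balance is $\Sigma_1$-complete, and hence undecidable;
\item it is undecidable whether the solution has a finite escape time;
\item no computable function of $X(0)$ bounds the balancing time of all solutions that reach balance.
\end{enumerate}
\end{corollary}
\begin{proof}
The solution of a polynomial initial value problem with rational data can be computed, with certified error, on any compact part of its interval of existence~\cite{GZB}. Balance is given by strict inequalities, so the set in (i) is recursively enumerable. Hardness in (i) and (ii) follows by applying Theorem~\ref{th:main} to Minsky's program. A bound as in (iii) would give a computable bound on the running time of that program on its halting inputs, and so would decide halting.
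\end{proof}

\begin{remark}[The role of self-appraisals]
For $\dot X=X^2$ the solution is a rational function of $t$ and $X(0)$. Reaching balance and finite escape are then first-order statements over the reals, and both are decidable by Tarski's theorem~\cite{Tarski}.
\end{remark}

\section{Representation as a Hamiltonian system}\label{sec:ham}

\subsection{Clock matrices}

We partition the individuals into groups $I_j$ of size $n_j$ and attach to each group a real variable $q_j$, its \emph{clock}. Each clock has one of three types, given by a pair of functions:
\[
(\alpha_j,\beta_j)=(1,q_j)\ \ \text{(linear)},\qquad (e^{q_j/2},e^{-q_j/2})\ \ \text{(hyperbolic)},\qquad(\cos q_j,\sin q_j)\ \ \text{(circular)}.
\]
We write $\partial_j=\partial/\partial q_j$.

\begin{definition}[Clock matrix]
A \emph{clock matrix} is a square matrix $N(q)$ in which every row is \emph{owned} by one clock $j$ and has the form $\alpha_j(q_j)\mathbf a+\beta_j(q_j)\mathbf b$, with rational row vectors $\mathbf a,\mathbf b$ depending on the row. The rows owned by $j$ form the group $I_j$. Let $N_q$ be obtained by differentiating each row with respect to its owner, and let $M=-N_qN^{-1}$. We call $N$ \emph{uniform} if, whenever $\det N(q)\ne0$, the diagonal entries of $M(q)$ are equal within each group.
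\end{definition}

\begin{theorem}[Transcription of the pure-influence model]\label{th:ham}
Let $N$ be a uniform clock matrix, and let $(q,p)$ solve
\begin{equation}\label{eq:clock}
\dot q_j=\frac1{p_j},\qquad \dot p_j=-\frac2{n_j}\,\partial_j\log|\det N(q)|
\end{equation}
on an interval on which $\det N\neq0$ and all $p_j>0$. Let $P$ be the diagonal matrix with entry $p_j$ on $I_j$. Then
\begin{equation}\label{eq:X}
X=\off\big(P^{-1/2}M(q)P^{-1/2}\big)
\end{equation}
solves the pure-influence model~\eqref{eq:model} on that interval.
\end{theorem}
\begin{proof}
Jacobi's formula gives
\begin{equation}\label{eq:jacobi}
\partial_j\log|\det N|=-\sum_{i\in I_j}M_{ii},
\end{equation}
so $\dot P=2\diag(M)$ by uniformity. Differentiating each row twice gives $N_{qq}=\mathsf KN$, where $\mathsf K$ is a constant diagonal matrix. Since $\dot N=P^{-1}N_q$, we obtain $\dot M=MP^{-1}M-P^{-1}\mathsf K$. Put $Y=P^{-1/2}MP^{-1/2}$ and $D=\diag(Y)$. Then $\frac{\dd}{\dd t}P^{-1/2}=-DP^{-1/2}$, and
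\[
\dot Y=Y^2-DY-YD-P^{-2}\mathsf K=(Y-D)^2-D^2-P^{-2}\mathsf K.
\]
The off-diagonal part of this identity is~\eqref{eq:model}.
\end{proof}

System~\eqref{eq:clock} is Hamiltonian, with energy $\sum_jn_j\log p_j+2\log|\det N|$ and symplectic form $\sum_jn_j\,\dd q_j\wedge\dd p_j$. Every initial condition arises from it: take groups of size one, $N=I-\diag(q_1,\dots,q_n)X(0)$, $q(0)=0$ and $p(0)=\mathbf 1$.

\begin{lemma}[Collisions that produce balance]\label{lem:crash}
In Theorem~\ref{th:ham}, suppose that $q(t)\to q^*$ as $t\uparrow t^*$. Suppose that $\det N=W\widetilde W$ near $q^*$, with smooth factors satisfying $W(q(t))>0$, $W(q^*)=0$ and $\widetilde W(q^*)\ne0$. If $\partial_jW(q^*)<0$ for every clock $j$, then $X(t)$ is balanced for all $t$ close to $t^*$.
\end{lemma}
\begin{proof}
The matrix $WM=-N_q\adj(N)/\widetilde W$ converges. Its limit has the form $\mathbf u\mathbf v^\top$, because $N(q^*)$ is singular. By~\eqref{eq:jacobi}, $\mathbf u_i\mathbf v_i=-\partial_jW(q^*)/n_j>0$ for $i\in I_j$. Hence $X(t)$ is eventually balanced, with $s_i$ the sign of $\mathbf u_i$.
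\end{proof}

\subsection{Prescribing the determinant}

A \emph{circuit} is a list of linear equations, built from a source variable $\zeta_0$ by adding \emph{gates}. A gate takes a rational linear combination $\iota$ of the existing variables, introduces a new variable $\zeta$, and imposes one of
\begin{gather}
\zeta=q_j\iota,\qquad\qquad e^{\pm q_j/2}\zeta=e^{\mp q_j/2}\iota,\nonumber\\
\re(e^{-\ii q_j}\zeta)=\re(e^{\ii q_j}\iota)\quad\text{and}\quad\im(e^{-\ii q_{j'}}\zeta)=\im(e^{\ii q_{j'}}\iota).\label{eq:gate}
\end{gather}
The three gates use a linear clock, a hyperbolic clock and two circular clocks, respectively. In~\eqref{eq:gate}, $\iota$ and $\zeta$ are complex, that is, pairs of real quantities. If $j=j'$, this gate multiplies by $e^{2\ii q_j}$.

The determinants of the gates with respect to their new variables are $1$, $e^{\pm q_j/2}$ and $\cos(q_j-q_{j'})$. The \emph{output} of a circuit is a nonzero rational linear combination of its variables. For $\zeta_0=1$ it is a function of $q$. The next two lemmas are proved in Appendix~\ref{sec:proofs}.

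\begin{lemma}[Determinantal representations]\label{lem:det}
\leavevmode
\begin{enumerate}
\item For every circuit there is a clock matrix with one row for each real equation, owned by the clock in that equation. Its determinant is a nonzero constant times the output times the product of the gate determinants.
\item Every nonconstant rational polynomial in the linear clocks $q_j$, the functions $e^{\pm q_j}$ of hyperbolic clocks, and the functions $\cos2q_j,\sin2q_j$ of circular clocks is a constant multiple of the determinant of a clock matrix. The number of rows owned by each clock depends only on the list of monomials, and it is even for hyperbolic clocks.
\end{enumerate}
\end{lemma}

\begin{lemma}[Uniformization]\label{lem:mix}
Let $N$ be a direct sum of clock matrices, called blocks. Suppose that each clock $j$ satisfies one of the following:
\begin{enumerate}
\item $n_j$ is a power of two and, for some power of two $K\le n_j$, every block in which $j$ owns several rows has at most $K$ such rows and is repeated a multiple of $K$ times;
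\item $j$ owns one row of one block, and its other rows are constant $1\times1$ blocks.
\end{enumerate}
Then $SN$ is a uniform clock matrix for some invertible rational matrix $S$ that only combines rows with the same owner.
\end{lemma}

\section{Counter programs as flows that tolerate errors}\label{sec:machine}

From now on we fix a two-counter program.

\subsection{Registers with piecewise constant speed}

We use four real \emph{registers} $c=(c_0,c_1,c_2,c_3)$ and a finite set $\Sigma$ of \emph{states}. In state $\sigma$ the registers move with a constant velocity $\nu(\sigma)\in\mathbb Z^4$. For each $k$ with $\nu_k(\sigma)<0$ there is a \emph{successor} $\sigma\cdot k$, which is entered when $c_k$ runs out. Counter values $(k_1,k_2)$ are stored as $c_1=2^{k_1}c_0$, $c_2=2^{k_2}c_0$, $c_3=0$. We need two operations.
\begin{itemize}
\item \emph{Doubling} $c_k$, for $k\le2$. Move with velocity $\ee_3-\ee_k$ until $c_k$ runs out, and then with velocity $2\ee_k-\ee_3$ until $c_3$ does.
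\item \emph{Testing} counter $k$. Move with velocity $\ee_3-2\ee_0-3\ee_k$. The register $c_k$ runs out first if the counter is zero, and $c_0$ does otherwise. Then, in one of two states recording the answer, move with the opposite velocity until $c_3$ runs out.
\end{itemize}
To increment counter $k$ we double $c_k$. To decrement it we double the other two of $c_0,c_1,c_2$. Every instruction ends by doubling all of $c_0,c_1,c_2$, so it consists of at most six operations.

Each occurrence of an operation has its own states. The initial state is $\sigma_0$, and the halting state $\star$ has velocity $\mathbf 1$. Note that $\nu_k(\sigma\cdot k)>0$, and that the successor relation has no cycle of length one or two.

\subsection{A smooth flow and its approximate orbits}

Let $\chi_1,\chi_2:\R\to[0,1]$ be smooth nondecreasing functions that rise from $0$ to $1$ on $[0.1,0.2]$ and on $[0.7,0.8]$, respectively. For $w=(a,\xi)\in\R^\Sigma\times\R^4$, define
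\begin{align*}
f_\sigma(w)&=-a_\sigma+\chi_1\Big(a_\sigma+\sum_{\tau\cdot k=\sigma}\chi_2(a_\tau)\chi_2(\xi_k^2)\Big)\prod_{k:\,\nu_k(\sigma)<0}\big(1-\chi_2(a_{\sigma\cdot k})\big),\\
g(w)&=-\sum_{\sigma}\chi_2(a_\sigma)\nu(\sigma).
\end{align*}
The flow is $\dd a/\dd T=f$, $\dd\xi_k/\dd T=g_k\xi_k$. State $\sigma$ is represented by $a\approx\ee_\sigma$, and the registers by $c_k=-\log\xi_k$. Let $\Ec=\{(\ee_\sigma,0):\sigma\ne\star\}$ and let $\Delta(w)$ be the distance from $w$ to $\Ec$. We have $f=0$ on $\Ec$.

\begin{definition}[Approximate orbit]
A \emph{$\gamma$-orbit} is a $C^1$ curve $w(T)$, defined on a finite or infinite interval starting at $0$, with all $\xi_k>0$, whose error $\err=|\dd a/\dd T-f|+|\dd c/\dd T+g|$ satisfies
\[
\err\le\gamma\qquad\text{and}\qquad\int_J\err\,\dd T\le\gamma\Big(1+\int_J\Delta(w)\,\dd T\Big)\quad\text{for every subinterval }J.
\]
\end{definition}

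The second condition keeps the total error of each operation bounded, however long the operation lasts. Since the registers grow geometrically, the relative errors are summable. This gives the next lemma, which is proved in Appendix~\ref{sec:proofs}.

\begin{lemma}[Approximate orbits run the program]\label{lem:machine}
There are $\gamma\in(0,0.01]$ and an integer $L_0$ with the following property. For every input $\ell$, every $\gamma$-orbit with
\begin{equation}\label{eq:w0}
|a(0)-\ee_{\sigma_0}|_\infty<0.1,\qquad|c(0)-(L,2^\ell L,L,0)|_\infty<1,\qquad L=2^\ell L_0,
\end{equation}
stays in $\Bc=[-0.1,1.1]^\Sigma\times[0,e^{50}]^4$. Moreover,
\begin{enumerate}
\item $\dd a_\star/\dd T\ge0.2$ whenever $0.2\le a_\star\le0.7$;
\item if $a_\star(T)>0.1$, then the program halts on $\ell$ after at most $T$ steps;
\item if the program halts on $\ell$ and the orbit is defined for all $T\ge0$, then $a_\star$ reaches $0.9$.
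\end{enumerate}
\end{lemma}

\subsection{Polynomial form}

Let $\Bc_1$ be the open $1$-neighborhood of $\Bc$, and put $o=(a,\xi_0^2,\dots,\xi_3^2)$. Let $\Ic$ be the ideal of rational polynomials in $o$ that vanish on $\Ec$. The operator $\widehat\nabla=(\partial_{a_\sigma};\,\xi_k^{-1}\partial_{\xi_k})$ maps polynomials in $o$ to polynomials in $o$.

\begin{lemma}[Decomposition of the vector field]\label{lem:poly}
There are rational polynomial maps $\hat f,\hat g$ of $o$, and finitely many $\Gamma,A_l,B_l\in\Ic$, such that $|\hat f-f|+|\hat g-g|\le\frac\gamma2\min\{1,\Delta\}$ on $\Bc_1$ and
\begin{equation}\label{eq:decomp}
(\hat f,\hat g)=\widehat\nabla\Gamma+\sum_l\big(B_l\widehat\nabla A_l-A_l\widehat\nabla B_l\big).
\end{equation}
\end{lemma}
\begin{proof}
Approximate $(f,g)$ in $C^1$, as a function of $o$ on a large box, by rational polynomials. Restore its integer values on $\Ec$ by adding small rational multiples of fixed interpolation polynomials. This gives the inequality.

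By Hermite interpolation on the finite rational set $\Ec$, every rational polynomial $1$-form in $o$ equals $\dd\Gamma+\sum_iC_i\,\dd o_i$ for some $\Gamma,C_i\in\Ic$. Apply this to $\Omega=\sum_\sigma\hat f_\sigma\,\dd a_\sigma+\frac12\sum_k\hat g_k\,\dd(\xi_k^2)$, and then again to each $\dd o_i$. For $C,C'\in\Ic$ we have $CC'\dd o_i=C\,\dd(C'o_i)-Co_i\,\dd C'$. Hence $\Omega-\dd\Gamma$ is a sum of forms $B\,\dd A$ with $A,B\in\Ic$. The identity $2B\,\dd A=\dd(AB)+(B\,\dd A-A\,\dd B)$ now gives~\eqref{eq:decomp}.
\end{proof}

\section{Construction of the appraisal network}\label{sec:network}

In the time $s=\log t$, small differences between hyperbolic clocks behave like damped particles in a potential of our choice. Friction alone would bring them to rest. We therefore use two circular clocks as a motor that keeps a complex coordinate $z$ turning. Resonators driven by $z$ then produce the non-gradient terms in~\eqref{eq:decomp}. Finally, a linear clock $x$ is held back by a barrier, which is withdrawn if the program halts. In that case $x$ causes a collision of the kind described in Lemma~\ref{lem:crash}.

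\subsection{Clocks and coordinates}

The parameters are chosen in the following order: $E$ small, $\ve$ small, $\delta=\ve^4$, $\Lambda$ large, $n_x$ large, $m$ large. All are powers of two, and none depends on $\ell$ or on the size $n_u$ below.

Put $\Phi_l=A_l+\ii B_l$, and add two further indices $l\in\{\mathrm{in},\mathrm{out}\}$ with $\Phi_l=1+\ii$. Our \emph{coordinates} are the components of $w$, and the real and imaginary parts of a complex number $z$ and of one complex \emph{resonator} $v_l$ for each $l$. We call $v_{\mathrm{in}}$ and $v_{\mathrm{out}}$ the \emph{dials}. The clocks are as follows.
\begin{center}
\begin{tabular}{llll}
clocks&type&group size&role\\\hline
$q_y^+,q_y^-$&hyperbolic&$m$&one pair for each coordinate $y$\\
$\phi_1,\phi_2$&circular&$n_\phi=\delta^2m/64$&motor\\
$q_\rho$&hyperbolic&$m$&sets the scale $\rho=e^{-q_\rho}$\\
$x$&linear&$n_x$&causes the collision\\
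$u$&linear&any $n_u\ge1$&adjusts the network size
\end{tabular}
\end{center}
Since $n_u$ is arbitrary, every sufficiently large $n$ occurs.

Each coordinate is defined from the paired clocks by
\[
y=\delta^{-1}\sinh(h_y\cdot q),\qquad h_y\cdot q=q_y^+-q_y^-.
\]
For each dial we define one more coordinate, its \emph{link}, by the same formula $y=\delta^{-1}\sinh(h_y\cdot q)$. Here $h_y\cdot q$ is the sum of the two clocks of the dial's real part minus the sum of the two clocks of its imaginary part. All the vectors $h_y$ are orthogonal to each other and to $\mathbf 1$.

\subsection{The factors of the determinant}

Write a complex number near $1$ as $r^2e^{2\ii\psi}$, with $(r,\psi)$ near $(1,0)$. Let $\mathsf q$ be the quadratic Taylor polynomial at $1$, in the real and imaginary parts of this number, of $\exp\big(-(r-1-\psi+\psi^2/2)/(2E)\big)$. Its coefficients are rational, and
\begin{equation}\label{eq:U}
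U(r,\psi):=-2E\log\mathsf q(r^2e^{2\ii\psi})=r-1-\psi+\tfrac12\psi^2+\text{terms of order at least three}.
\end{equation}
Define the motor factor, the computing factor and the barrier by
\begin{align*}
\Qm&=\mathsf q(z^2e^{-2\ii\phi_1})\,\mathsf q(z^2e^{-2\ii\phi_2}),\\
\Qc&=\Big(1+\ve^2\Gamma+\tfrac12\ve^4\sum_k\hat g_k^2\xi_k^2\Big)\prod_l\Big(1-\tfrac12|v_l|^2+\ve\re(\bar v_lz\Phi_l)\Big)\prod_{\text{links }y}(1-y^2),\\
R&=\rho(\theta-1)-x,\qquad\text{where }\theta=(2a_\star)^\Lambda.
\end{align*}

The last factor must decrease in every clock along our trajectories, including the two periodic ones. This is the purpose of the dials. For a dial $l$, let $D_l$ be the complex number whose real and imaginary parts are $e^{-q_y^-}-e^{-q_y^+}$ for $y=\re v_l$ and $y=\im v_l$. Let $\zeta$ solve~\eqref{eq:gate} with clocks $(\phi_1,\phi_2)$ and $\iota=\overline{\Din}$. Fix a clock $j_1$ of $v_{\mathrm{in}}$ and a clock $j_2$ of $v_{\mathrm{out}}$, and set
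\begin{equation}\label{eq:W}
W=\rho-x+\sum_{j\text{ paired}}e^{-q_j}+\re(\overline{\Dout}\,\zeta)-u\,e^{-q_{j_1}-q_{j_2}}.
\end{equation}

\begin{lemma}[The clock matrix]\label{lem:N}
There is a uniform clock matrix $N$ with the group sizes above such that, up to a nonzero constant,
\begin{equation}\label{eq:detN}
\det N=W\,R^{n_x/2}\,\Qm^{En_\phi}\,\Qc^{n_\phi}\,\cos(\phi_1-\phi_2)^{\kappa n_\phi}\,e^{-mq_\rho/4}\prod_{j\text{ paired}}e^{-mq_j/8},
\end{equation}
where $\kappa\in[\frac12,1]$ depends only on $E$.
\end{lemma}
\begin{proof}
The function $W$ is the output of a circuit in which each clock occurs in exactly one real equation. First compute $\rho$, $x$ and all $e^{-q_j}$ other than the four belonging to $v_{\mathrm{out}}$. Next compute $ue^{-q_{j_1}}$ and $\zeta$. Now $W$ is affine in the four remaining numbers $e^{-q_j}$, with coefficients that are linear combinations of existing variables. Use these coefficients as the inputs of the last four gates. Lemma~\ref{lem:det}(i) gives a block whose determinant is a constant times $W\cos(\phi_1-\phi_2)\prod e^{q_j/2}$, the product being over all hyperbolic clocks. Take one copy of this block.

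By Lemma~\ref{lem:det}(ii), represent $R$, $\Qm$ and $\Qc$ by blocks whose sizes do not depend on $E$, $\ve$ or $\delta$. In the first, $x$ owns one row. In the second, $\phi_1$ and $\phi_2$ own the same number $k_\phi$ of rows. Take $n_x/2$, $En_\phi$ and $n_\phi$ copies of these blocks, respectively.

It remains to fill up the groups. Choose $E\le1/(2k_\phi)$ and put $\kappa=1-Ek_\phi$. Complete the circular groups with $\kappa n_\phi-1$ copies of the block with rows $(\cos\phi_1,\sin\phi_1)$ and $(-\sin\phi_2,\cos\phi_2)$. Complete the linear groups with $1\times1$ blocks equal to $1$.

A hyperbolic clock $j$ owns an even number $k_j$ of rows in the copies of the three polynomial blocks, and $k_j\le m/4$ for small $\delta$ and large $m$. Let $b=\frac12$ for $q_\rho$ and $b=\frac14$ otherwise. Add $(m-k_j+bm)/2$ blocks $e^{-q_j/2}$ and $(m-k_j-bm)/2-1$ blocks $e^{q_j/2}$. The direct sum now satisfies~\eqref{eq:detN}, and Lemma~\ref{lem:mix} applies when $n_x$ and $m$ are large.
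\end{proof}

\subsection{Equations of motion and initial condition}

We start~\eqref{eq:clock} at $t=1$. Let $s=\log t$, let a prime denote $\dd/\dd s$, and put
\[
\pi_j=p_j/t,\qquad V=-E\log\Qm-\log\Qc,\qquad F_j=-\frac2{n_j}\partial_j\log\big(WR^{n_x/2}\big).
\]
Then $q_j'=1/\pi_j$, and~\eqref{eq:detN} gives
\begin{subequations}\label{eq:motion}
\begin{align}
\pi_j'&=-\pi_j+\tfrac14+\tfrac{\delta^2}{32}\partial_jV+F_j\qquad(j\text{ paired}),\\
\pi_{\phi_k}'&=-\pi_{\phi_k}+2\partial_{\phi_k}V+2\kappa\tan(\phi_k-\phi_{3-k})+F_{\phi_k},\\
\pi_\rho'&=-\pi_\rho+\tfrac12+F_\rho,\qquad \dot p_x=\frac1R+\frac2{n_xW},\qquad\dot p_u=\frac{2e^{-q_{j_1}-q_{j_2}}}{n_uW}.
\end{align}
\end{subequations}

Regard $\pi$ and $F$ as vectors indexed by the paired clocks, and define $\eta_y=-16\,\delta^{-1}h_y\cdot\pi$. Let $\pi^\perp$ and $F^\perp$ be the components of $\pi-\frac14\mathbf 1$ and of $F$ orthogonal to all $h_y$. Since $V$ depends on the paired clocks only through the coordinates,
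\begin{equation}\label{eq:eta}
\eta_y'=-\eta_y-\tfrac12|h_y|^2\sqrt{1+\delta^2y^2}\;\partial_yV-16\,\delta^{-1}h_y\cdot F,\qquad(\pi^\perp)'=-\pi^\perp+F^\perp.
\end{equation}
For a pair outside the dials, the two entries of $\pi^\perp$ have a common value $\pi_y^\perp$, and
\begin{equation}\label{eq:y}
y'=\frac{\sqrt{1+\delta^2y^2}}{(1+4\pi_y^\perp)^2-\delta^2\eta_y^2/64}\;\eta_y.
\end{equation}
For the dials and links, expanding $1/\pi_j$ about $\pi_j=\frac14$ gives $y'=\eta_y+O(\delta)$, as long as the coordinates and the $\eta_y$ are bounded and $|\pi^\perp|\le\delta^2$. We combine real and imaginary parts into $\eta_z$ and $\eta_{v_l}$, and we put $\mu_k=\eta_{\xi_k}/\xi_k$.

Fix a perfect square $\rho_0$ that is at least four times the number of paired clocks. For the input $\ell$, the initial condition at $t=1$ is as follows:
\begin{itemize}
\item $\phi_k=0$, $\pi_{\phi_k}=1$, $\rho=\rho_0$, $\pi_\rho=\frac12$, $x=-3\rho_0$, $p_x=1/(6\rho_0)$, $u=0$ and $p_u=1$;
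\item $q_y^++q_y^-=0$ and $e^{q_y^+/2}\in\mathbb Q$ for every pair, $w$ satisfies~\eqref{eq:w0}, $|z-1|<\ve^4$ and $|v_l+\ii\ve\Phi_l(w)|<\ve^4$;
\item $\pi^\perp=0$, $\eta_z=\ii$, $\eta_{v_l}=\ve\Phi_l(w)$, $\eta_a=\ve^2\hat f(w)$, $\mu=\ve^2\hat g(w)$, and $\eta_y=0$ for the links.
\end{itemize}
The inequalities are strict, so such data can be found from $\ell$ by searching through rational numbers. At $t=1$ the matrices $N$, $N_q$ and $P$ are rational.

\section{Analysis of the trajectories}\label{sec:analysis}

\subsection{The coordinates follow the program}

Define the \emph{motor variables} $(r,r_1,\omega,\psi_1,\psi_2,\pi_{\phi_1},\pi_{\phi_2})$ by $z=re^{\ii(\phi_k+\psi_k)}$ and $\bar z\eta_z=rr_1+\ii\omega$. Their reference value is $(1,0,1,0,0,1,1)$. Let $[0,s_2)$ be the maximal interval on which the solution exists and satisfies:
\begin{enumerate}[label=(C\arabic*)]
\item $w\in\Bc_1$ and all $\xi_k>0$;
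\item each of the following is smaller than $\sqrt\ve$ in norm: the deviation of the motor variables from their reference value, the resonators and links with their $\eta_y$, and $\eta_a$, $\mu$, $\pi^\perp$, $\pi_\rho-\frac12$;
\item $R>\rho/2$ and $W>m^{-1/2}\rho$.
\end{enumerate}
Constants in $O(\cdot)$ do not depend on $\ve$, $\Lambda$, $n_x$, $m$, $n_u$, $\ell$ or time.

\begin{lemma}[Normal operation]\label{lem:normal}
On $[0,s_2)$,
\begin{enumerate}
\item the quantities in \textup{(C2)} are $O(\ve)$, and $|\pi_\rho-\frac12|\le\delta^3$;
\item $w$ is a $\gamma$-orbit in the time $T=\ve^2s$;
\item $0\le W-\rho+x\le\rho$, and $\partial_jW<0$ for every clock $j$.
\end{enumerate}
Consequently, if $s_2<\infty$, then one of the inequalities \textup{(C3)} becomes an equality at $s_2$.
\end{lemma}

\begin{proof}
Write $Y=O^*(\ve^k)$ if $Y=O(\ve^k)$ and, in addition,
\[
\int_J|Y|\,\dd s=O(\ve^k)\Big(1+\int_J\Delta(w)\,\dd s\Big)\qquad\text{for all intervals }J\subset[0,s_2).
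\]
For example, $e^{-s/2}$, $\xi$ and the elements of $\Ic$ are $O^*(1)$.

We use the following stability principle. Suppose that $Y'=(A+B(s))Y+O^*(\ve^k)$ and $Y(0)=O(\ve^k)$, where $A$ is a fixed Hurwitz matrix and $B$ is uniformly small. Then $Y=O^*(\ve^k)$. Indeed, the transition matrix decays exponentially. Variation of constants from $s=0$ gives the pointwise bound, and variation of constants from the left end of $J$ gives the integral bound. The principle also holds with $O$ in place of $O^*$.

\smallskip\noindent\emph{Step 1: the forces $F$ are negligible.}
By (C2), $q_j'\ge3.5$ for paired clocks and $q_\rho'\le2.5$. Since $p_u$ increases, $0\le u\le t-1$. Hence, for paired clocks,
\begin{equation}\label{eq:small}
e^{-q_j}\le2t^{-3.5}\le2e^{-s}\rho/\rho_0,\qquad ue^{-q_j}\le\tfrac14.
\end{equation}
The four clocks of a dial differ by $O(\delta)$. So, for any clock $j$ of the dial $l$,
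\begin{equation}\label{eq:dial}
D_l=\delta e^{-q_j}\big(v_l+O(\delta)\big).
\end{equation}
These bounds give $0\le W-\rho+x\le\rho$. They also give $\partial_jW=O(e^{-s}\rho)$ for paired and circular clocks. On the pair of $\xi_k$, the two partial derivatives of $W$ differ by $O(e^{-s}\rho\,\xi_k)$.

The gradient of $R$ in the paired clocks is a multiple of $h_{a_\star}$. Its norm is at most $C'\rho|a_\star|\le C'\rho\Delta$, and $|\partial_{q_\rho}R|\le C'\rho$, where $C'$ depends on $\delta$ and $\Lambda$. By (C3), the resulting bounds on $F$ carry a factor $m^{-1/2}$ or $n_x/m$. Thus, for large $m$,
\[
|F_\rho|,\,|F_{\phi_k}|\le\delta^3,\qquad|F^\perp|\le\delta^3e^{-s},\qquad|h_y\cdot F|\le\delta^3(e^{-s}+\Delta),\qquad|h_{\xi_k}\cdot F|\le\delta^3e^{-s}\xi_k.
\]
It follows that $|\pi_\rho-\frac12|\le\delta^3$ and $|\pi^\perp|\le\delta^3e^{-s/2}$. The fraction in~\eqref{eq:y} is therefore $1+O(\delta^2)$, and it is $1+O^*(\delta^2)$ when $y=\xi_k$.

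\smallskip\noindent\emph{Step 2: resonators and links.}
Consider a resonator other than a dial. By~\eqref{eq:eta} and~\eqref{eq:y}, componentwise,
\begin{equation}\label{eq:res}
v_l'=(1+O(\delta^2))\eta_{v_l},\qquad\eta_{v_l}'=-\eta_{v_l}+\big(1+O(\ve^2+|v_l|^2)\big)(\ve z\Phi_l-v_l)+O^*(\delta^2).
\end{equation}
Since $\Phi_l=O^*(1)$, we get $(v_l,\eta_{v_l})=O^*(\ve)$. The dials obey the same equations up to additive errors $O(\delta)$, so for them $(v_l,\eta_{v_l})=O(\ve)$. A link is a small perturbation of the oscillator $y''+y'+4y=0$ with input $O(\delta)$, so $(y,\eta_y)=O(\delta)$.

\smallskip\noindent\emph{Step 3: the motor.}
By Step 2, the force of $\Qc$ on $z$ is $O(\ve^2)$. Also $-E\log\Qm=\frac12\sum_kU(r,\psi_k)$. Up to errors $O(\ve^2)$, the motor variables therefore satisfy
\begin{gather*}
r'=r_1,\qquad r_1'=-r_1+\frac{\omega^2}{r^3}-\frac12\sum_kU_r(r,\psi_k),\qquad\omega'=-\omega-\frac12\sum_kU_\psi(r,\psi_k),\\
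\psi_k'=\frac\omega{r^2}-\frac1{\pi_{\phi_k}},\qquad\pi_{\phi_k}'=-\pi_{\phi_k}-U_\psi(r,\psi_k)-2\kappa\tan(\psi_k-\psi_{3-k}).
\end{gather*}
By~\eqref{eq:U}, the reference value is an equilibrium. In the linearization, $\psi_1-\psi_2$ solves $Y''+Y'+(1+4\kappa)Y=0$, and $\omega-\frac12(\pi_{\phi_1}+\pi_{\phi_2})$ solves $Y'=-Y$. When the latter quantity vanishes, the vector $Y=(r-1,\omega-1)^\top$ solves
\[
Y''+Y'+\begin{bmatrix}3&-2\\-2&2\end{bmatrix}Y=0.
\]
This matrix is positive definite, so all seven eigenvalues of the linearization have negative real part. Hence the deviation of the motor variables is $O(\ve^2)$. In particular,
\begin{equation}\label{eq:z}
z=e^{\ii\phi_1}+O(\ve^2),\qquad\phi_1-\phi_2=O(\ve^2),\qquad z'=\ii z+O(\ve^2).
\end{equation}

\smallskip\noindent\emph{Step 4: the motion of $w$.}
The first factor of $\Qc$ is $1+O^*(\ve^2)$, and the other factors are $1+O(\ve^2)$. Also $\partial_a\Gamma=\hat f=0$ on $\Ec$, by~\eqref{eq:decomp}. With squares taken componentwise, equations~\eqref{eq:eta} and~\eqref{eq:y} give
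\begin{equation}\label{eq:slow}
(\eta_a,\mu)'=-(\eta_a,\,\mu+\mu^2)+\ve^2\widehat\nabla\Gamma+\ve\sum_l\re(\bar v_lz\widehat\nabla\Phi_l)+\ve^4(0,\hat g^2)+O^*(\ve^4).
\end{equation}
The dials do not contribute to the sum. It follows that $\eta_a=O^*(\ve^2)$ and $\mu=O(\ve^2)$, and so $w'=O^*(\ve^2)$.

By this bound and~\eqref{eq:z}, the pair $(-\ii\ve z\Phi_l,\ \ve z\Phi_l)$ solves the system $v'=\eta$, $\eta'=-\eta-v+\ve z\Phi_l$ up to $O^*(\ve^3)$. By~\eqref{eq:res}, so does $(v_l,\eta_{v_l})$. The stability principle gives
\begin{equation}\label{eq:v}
v_l=-\ii\ve z\Phi_l+O^*(\ve^3),
\end{equation}
with $O$ in place of $O^*$ for the dials.

Insert~\eqref{eq:v} into~\eqref{eq:slow}. Since $\re(\ii\bar\Phi_l\widehat\nabla\Phi_l)=B_l\widehat\nabla A_l-A_l\widehat\nabla B_l$, identity~\eqref{eq:decomp} shows that the terms containing $\Gamma$ and $v_l$ add up to $\ve^2(\hat f,\hat g)+O^*(\ve^4)$. Using $w'=O^*(\ve^2)$ once more, we obtain
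\[
(\eta_a-\ve^2\hat f)'=-(\eta_a-\ve^2\hat f)+O^*(\ve^4),\qquad(\mu-\ve^2\hat g)'=-(1+\mu+\ve^2\hat g)(\mu-\ve^2\hat g)+O^*(\ve^4).
\]
Both differences are thus $O^*(\ve^4)$. Hence $\dd a/\dd T=\hat f+O^*(\ve^2)$ and $\dd c/\dd T=-\hat g+O^*(\ve^2)$. Together with Lemma~\ref{lem:poly}, this proves (ii) for small $\ve$. Statement (i) has now been proved as well.

\smallskip\noindent\emph{Step 5: monotonicity of $W$.}
The derivatives of $W$ in $q_\rho$, $x$ and $u$ are negative by~\eqref{eq:W}. For paired clocks,~\eqref{eq:small} and~\eqref{eq:dial} give $\partial_jW\le-e^{-q_j}/2$.

The derivatives $\partial_{\phi_k}W$ are real-bilinear in $(\Din,\Dout)$. Consider first the case $\phi_1=\phi_2=\phi$ and $\Din=\Dout=(1-\ii)e^{\ii\phi}$. Then $e^{-\ii\phi}\zeta=1+\ii$. Differentiating~\eqref{eq:gate} gives $e^{-\ii\phi}\partial_{\phi_1}\zeta=-2$ and $e^{-\ii\phi}\partial_{\phi_2}\zeta=2\ii$. Therefore $\partial_{\phi_1}W=\partial_{\phi_2}W=-2$. By~\eqref{eq:dial}, \eqref{eq:z} and~\eqref{eq:v}, each actual $D_l$ is a positive multiple of $(1-\ii)e^{\ii\phi_1}+O(\ve^2)$. This proves (iii).

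Finally, $w\in\Bc$ by Lemma~\ref{lem:machine}, and $\log\xi_k$ has a bounded derivative. So (C1) and (C2) cannot fail at a finite time. While (C3) holds, $p_x$ and $p_u$ increase and stay bounded on bounded intervals. The last assertion follows.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $X(t)$, $t\ge1$, be the solution~\eqref{eq:X}. The matrix $P(1)^{-1/2}X(1)P(1)^{1/2}=\off(P^{-1}M)|_{t=1}$ is rational. Let $\lambda_\ell$ be a common denominator of its entries, and let $X_\ell$ be $\lambda_\ell$ times this matrix. Both are computable from $n$ and $\ell$. By Lemma~\ref{lem:elem}(i), it suffices to study $X(t)$.

\smallskip\noindent\emph{Step 1: the barrier holds until the program halts.}
Put $\hat x=-x/\rho$ and $\hat p=\rho p_x/t$. By~\eqref{eq:motion},
\[
\hat x'=\frac{\hat x}{\pi_\rho}-\frac1{\hat p},\qquad\hat p'=-\Big(1+\frac1{\pi_\rho}\Big)\hat p+\frac1{\hat x-1+\theta}+\frac{2\rho}{n_xW}.
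\]
Set $\pi_\rho=\frac12$ and $\theta=0$, and drop the last term. Then the initial value $(3,\frac16)$ is an equilibrium, and its Jacobian $\big[\begin{smallmatrix}2&36\\-1/4&-3\end{smallmatrix}\big]$ is Hurwitz. The dropped term is at most $2/(n_x(1+\hat x))$, by Lemma~\ref{lem:normal}(iii). Hence there is an absolute constant $\theta_0\in(0,\frac14]$ with the following property. As long as $\theta$, $\delta^3$ and $1/n_x$ are at most $\theta_0$, both $\hat x$ and $\hat p$ stay within one percent of their initial values. In that case
\begin{equation}\label{eq:held}
R\ge1.9\rho,\qquad W\ge3.9\rho,\qquad x\le-2.9\rho,\qquad1/p_x\le6.1\rho/t,\qquad p_xW\le t.
\end{equation}

Take $\delta^3\le\theta_0$ and $n_x\ge1/\theta_0$. Choose $\Lambda$ so large that $0.8^\Lambda<\theta_0$ and $\theta_0e^{\Lambda\ve^2/40}\ge10^5$. By~\eqref{eq:held} and Lemma~\ref{lem:normal}, there are two possibilities.

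In the first, $s_2=\infty$ and $\theta<\theta_0$ at all times. Then $a_\star<\frac12$, so the program does not halt, by Lemma~\ref{lem:machine}(iii). The solution $X(t)$ exists for all $t\ge1$. By Lemma~\ref{lem:elem}(ii), it is never balanced.

In the second, $\theta$ first reaches $\theta_0$ at some $s_1<s_2$. Then $0.4<a_\star(s_1)<0.5$. By Lemma~\ref{lem:machine}(ii), the program halts after $k\le\ve^2s_1$ steps. It remains to prove statement (ii) of the theorem in this case. Let $\rho_1$, $W_1$ and $p_1$ be the values of $\rho$, $W$ and $p_x$ at $t_1=e^{s_1}$.

\smallskip\noindent\emph{Step 2: the barrier is withdrawn.}
Let $s_1\le s<\min\{s_2,s_1+2\}$. On this interval $a_\star$ moves by $O(\ve^2)$, so Lemma~\ref{lem:machine}(i) gives $\theta'/\theta\ge\Lambda\ve^2/4$. Since $p_x$ increases, $x\le\rho_1\big(-2.9+6.1(t/t_1-1)\big)$. Also $e^{-5}\rho_1\le\rho\le\rho_1$.

For $s-s_1\le0.1$, these bounds give $R\ge1.25\rho_1$. For $s-s_1\ge0.1$ we have $\theta\ge10^5$, and so $R\ge600\rho_1$. Therefore $\int_{t_1}^t(p_xR)^{-1}\dd t\le0.6$.

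All partial derivatives of $W$ are negative and all clocks increase, so $\dot W\le-1/p_x$. Since $n_x\ge4$,
\[
\frac{\dd}{\dd t}\log\big(p_x\sqrt W\big)\le\frac1{p_xR}+\frac2{n_xp_xW}-\frac1{2p_xW}\le\frac1{p_xR}.
\]
Thus $p_x\sqrt W\le e\,p_1\sqrt{W_1}$ as long as the integral of $(p_xR)^{-1}$ is at most $1$. With $p_1W_1\le t_1$, this yields
\begin{equation}\label{eq:fall}
\frac{\dd}{\dd t}\sqrt{W/W_1}\le-\frac1{2e\,t_1}.
\end{equation}
Because $1+2e<e^2$, we must have $s_2<s_1+2$. Since $R\ge\rho$, at $t_2=e^{s_2}$ we have $W=m^{-1/2}\rho\le m^{-1/2}W_1$.

\smallskip\noindent\emph{Step 3: the collision.}
The bounds of Step 2 and of Step 5 in Lemma~\ref{lem:normal} have margins that do not depend on $m$ or $\ell$. So there is $\varrho>0$, independent of $m$ and $\ell$, with the following property. Suppose that $x/\rho_1$, $u/t_2$ and all hyperbolic and circular clocks are within $\varrho$ of their values at $t_2$. Then all $\partial_jW$ are negative, $R\ge\rho_1$, and each of $\Qm$, $\Qc$ and $\cos(\phi_1-\phi_2)$ is at least $\frac12$.

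In this neighborhood, and while $W>0$, the factor $W$ contributes a positive term to every $\dot p_j$. Hence $p_x$ and $p_u$ keep increasing, and the other $\dot p_j$ are bounded below independently of $m$ and $\ell$. These other $p_j$ are at least $t_2/5$ at time $t_2$. Consequently there is $\varrho'>0$, also independent of $m$ and $\ell$, such that for $t\le(1+\varrho')t_2$, and while $W>0$, the solution stays in the neighborhood and~\eqref{eq:fall} remains valid.

Choose $m$ with $2e\,m^{-1/4}<\varrho'$. The solution can be continued as long as $W$ stays away from zero. By~\eqref{eq:fall}, $W$ therefore tends to zero at some time $t^*<(1+\varrho')t_2$. The clocks are monotone, so they converge to a point of the neighborhood. By~\eqref{eq:detN} and Lemma~\ref{lem:crash}, $X(t)$ reaches balance. By Lemma~\ref{lem:elem}(ii), it has a finite escape time.

\smallskip\noindent\emph{Step 4: the balancing time.}
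Differentiate~\eqref{eq:jacobi} once more and use~\eqref{eq:detN}. Each factor of $\Qm$ involves only one circular clock, so
\[
\sum_{i\in I_{\phi_1}}\sum_{i'\in I_{\phi_2}}M_{ii'}M_{i'i}=-\partial_{\phi_1}\partial_{\phi_2}\log|\det N|=-\frac{\kappa n_\phi}{\cos^2(\phi_1-\phi_2)}-\partial_{\phi_1}\partial_{\phi_2}\log W.
\]
For $t\le t_1$, the last term is $O(1)$ by~\eqref{eq:small}, \eqref{eq:dial} and~\eqref{eq:held}. The sum is thus negative for large $m$. So some product $x_{ii'}x_{i'i}$ is negative, and $X(t)$ is not balanced. Since $t_1-1\ge s_1\ge k$, the balancing time of $X_\ell$ is at least $k/\lambda_\ell$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that the pure-influence model can run any counter program on a sufficiently large network, with the program and its input stored in the initial appraisals, and that the network becomes balanced exactly when the program halts. Hence, for every sufficiently large size, no algorithm decides which integer initial conditions lead to balance. Any computable sufficient condition for balance must miss some networks that do reach it, and a simulation cannot be stopped at a computable time with the guarantee that balance will never occur.

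Several questions remain. One is the smallest $n$ for which the problem is undecidable. Another is whether it is decidable for symmetric appraisals, where the model is a gradient flow and our motor, which uses unreciprocated appraisals, is not available. A third is to estimate the balancing time of large random asymmetric networks, for which the Hamiltonian system~\eqref{eq:clock} may be a useful starting point.

\appendix
\section{Supporting proofs}\label{sec:proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:det}}]
For (i), append the output to the equations as a last row. This gives a square matrix whose columns correspond to all variables, including $\zeta_0$. Without the last row and the column of $\zeta_0$, the matrix is block triangular, with the gates on its diagonal. By the Schur complement formula, the full determinant is, up to sign, the output times the product of the gate determinants. An invertible rational change of variables turns the last row into a basis vector. Deleting this row and the corresponding column leaves the required clock matrix.

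For (ii), compute each monomial by a chain of gates, with $j=j'$ in every circular gate. Accompany each hyperbolic gate by one of the opposite sign, whose variable is not used. The product of the gate determinants is then $1$, and the coefficients of the polynomial appear only in the output.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:mix}}]
Replacing $N$ by $SN$ replaces $M$ by $SMS^{-1}$. We may therefore treat each principal submatrix $M_j$, indexed by $I_j$, separately. It is block diagonal, and copies of the same block of $N$ give equal blocks of $M_j$.

In case (ii), $M_j$ is a scalar multiple of $\ee_1\ee_1^\top$. Let $S_j$ have first column $\mathbf 1$, followed by a rational basis of $\mathbf 1^\perp$. Then $S_j\ee_1\ee_1^\top S_j^{-1}=\mathbf 1\mathbf 1^\top/n_j$, which has constant diagonal.

In case (i), we partition $I_j$ into cells of $K$ rows. Split the copies of each block in which $j$ owns several rows into batches of $K$ copies. The $b$th such rows of the copies in a batch form a cell with label $b$, ordered by copy. The number of remaining rows is divisible by $K$. Split them into cells with label $1$.

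Index the rows by pairs $(c,r)$, where $c$ is a cell with label $b(c)$ and $1\le r\le K$. Let $H$ and $\widetilde H$ be Sylvester's Hadamard matrices of orders $K$ and $n_j/K$, and define
\[
(S_j)_{(i,k),(c,r)}=\widetilde H_{ic}\,H_{kr}\,H_{b(c)r}.
\]
This is a Hadamard matrix, so $S_j^{-1}=S_j^\top/n_j$. An off-diagonal entry of $M_j$ can be nonzero only between $(c,r)$ and $(c',r)$, where $c\ne c'$ are cells of one batch. Its value does not depend on $r$. Since $\sum_rH_{b(c)r}H_{b(c')r}=0$, these entries contribute nothing to the diagonal of $S_jM_jS_j^\top$. Every diagonal entry of $S_jM_jS_j^{-1}$ thus equals $\trace(M_j)/n_j$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:machine}}]
All statements below hold for as long as the orbit is defined, and $C$ denotes constants that depend only on the program. Since $f_\sigma+a_\sigma\in[0,1]$ and $\err\le0.01$, we have $a\in[-0.1,1.1]^\Sigma$. The state $\star$ has no successor, so $f_\star=1-a_\star$ when $a_\star\ge0.2$. This proves (i).

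Say that the orbit is \emph{settled in $\sigma$} if $|a-\ee_\sigma|_\infty\le0.1$. A \emph{phase} starts with the orbit settled in some $\sigma$, and ends when a register with $\nu_k(\sigma)<0$ first reaches the value $1$. During a phase, $f=\ee_\sigma-a$ and $g=-\nu(\sigma)$. In particular, the orbit remains settled.

\smallskip\noindent\emph{The error during a phase.}
Let $\sigma\ne\star$. Suppose that, at the start of the phase, all registers lie in $[-50,c_{\max}]$ and that $c_{\max}e^{-c_k}\le1$ whenever $\nu_k(\sigma)=0$. We claim that $\int\err\le1$ over the phase.

As long as this bound holds, $c$ stays within distance $1$ of the straight motion with velocity $\nu(\sigma)$. The elapsed time is therefore at most $c_{\max}$. For a register with zero velocity, our assumption gives $\int\xi_k\le C$. For any other register, $\xi_k$ is bounded and is within a factor $e$ of an exponential with nonzero integer rate, so again $\int\xi_k\le C$. Also $\int|a-\ee_\sigma|\le C$, because $f=\ee_\sigma-a$. Thus $\int\Delta\le C$, and $\int\err\le\gamma(1+C)\le\frac12$ for small $\gamma$. The claim follows by continuity.

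\smallskip\noindent\emph{The switch between phases.}
Suppose that a phase ends with $c_k=1$ and all other registers above $100$. Put $\tau=\sigma\cdot k$. We claim that the orbit is settled in $\tau$ within time $7$, and that no register changes by more than $50$ meanwhile.

As long as the other registers exceed $1$, the entries of $a$ other than $a_\sigma$ and $a_\tau$ stay in $[-0.1,0.1]$, because $\tau\cdot k$ is not defined. Every register then has speed at most $6.01$. So this situation lasts for at least time $7$. The product in $f_\tau$ equals $1$ throughout, since neither $\sigma$ nor $\tau$ is a successor of $\tau$.

While $a_\tau\le0.7$, we have $a_\sigma\ge0.9$, and $c_k$ decreases at speed at least $0.99$. Hence, after time $1.02$, either $a_\tau\ge0.2$, or $c_k\le0$ and $a_\sigma\ge0.9$. In both cases $f_\tau=1-a_\tau$. Within a further time $2.5$, the entry $a_\tau$ exceeds $0.9$. From then on $f_\sigma=-a_\sigma$, and within another $2.5$ we have $a_\sigma\le0.1$. This proves the claim.

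\smallskip\noindent\emph{Induction over the operations.}
Number the steps of the program by $i=0,1,\dots$, and put $L_i=2^iL$. Let $\bar c$ be the exact register values before or after an operation of step $i$. Each step multiplies each of $\bar c_0,\bar c_1,\bar c_2$ by $2$ or $4$. Hence, if $L_0\ge4$,
\[
L_i\le\bar c_k\le4^{i+1}2^\ell L\le L_i^2\qquad(k\le2).
\]
We show by induction that every operation starts settled in the correct state, with $|c_3|\le50$ and $|\log(c_k/\bar c_k)|\le0.01$ for $k\le2$.

Suppose that this holds at the start of an operation, and let $L_0$ be large. At the start of each of its two phases, all registers are at most $2L_i^2$, and those with zero velocity are at least $L_i/2$. The first claim thus applies. A test gives the correct answer, since it compares $c_k/c_0$ with $3/2$, and the exact ratio is either $1$ or at least $2$. At the end of each phase, every register except the exhausted one is at least $L_i/4$. The second claim thus applies as well.

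The operation is therefore executed with an additive error of at most $C$ in each register, and it ends with $|c_3|\le1+7\cdot6.01<50$. Each $\log(c_k/\bar c_k)$, $k\le2$, changes by at most $C/L_i$. There are at most six operations per step, so the initial error and all these changes add up to at most $C/L$. This is less than $0.01$ for large $L_0$, which closes the induction.

The orbit thus visits exactly the states of the exact computation, and every step lasts at least one unit of time. The entry $a_\star$ can exceed $0.1$ only during or after the switch into $\star$. This proves (ii) and (iii). The registers never fall below $-50$, and they all increase once the orbit is settled in $\star$. Hence the orbit stays in $\Bc$.
\end{proof}

\end{document}
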